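# Optimal rates in the Bahadur representation for ρ\*-mixing, ρ-mixing and negatively associated samples

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the best possible almost sure order of the Bahadur remainder for three classes of identically distributed, not necessarily stationary, sequences, under a local smoothness condition on the distribution function. For ρ\*-mixing sequences the remainder is $o(n^{-3/4}(\log\log n)^{3/2})$, and no faster rate holds for the whole class. We also find the optimal order for each regular speed of ρ\*-mixing up to logarithmic decay. For negatively associated sequences the optimal order is $(\log\log n/n)^{1/2}$, and the representation can fail even in probability. For ρ-mixing sequences with $\sum\rho(2^n)<\infty$ we obtain Kiefer's order $(\log\log n/n)^{3/4}$.

**Keywords** Quantile · Bahadur representation · Optimal rate · Interlaced mixing · Negative association

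## 1 Introduction

Let $X_1,X_2,\dots$ have a common distribution function $F$. Fix $0<p<1$ and put $Q_p=F^{-1}(p)$, where $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. Write $F_n$ for the empirical distribution function and $X_{(1)}\le\dots\le X_{(n)}$ for the order statistics of the first $n$ observations. We consider any estimator $\hat Q_n$ which, for large $n$, satisfies

$$X_{(\lfloor np\rfloor)}\le\hat Q_n\le X_{(\lfloor np\rfloor+2)}.\tag{1}$$

This covers the eight estimators $E_1,\dots,E_8$ studied by Dudek and Kuczmaszewska (2024). We assume that, for some number $f(Q_p)>0$,

$$F(Q_p+x)=p+f(Q_p)x+O(|x|^{3/2}),\qquad x\to0.\tag{2}$$

A positive density with a bounded derivative near $Q_p$ is more than enough for (2). The remainder in the representation of Bahadur (1966) is

$$R_n=\hat Q_n-Q_p+\frac{F_n(Q_p)-p}{f(Q_p)}.$$

Put $\ell_n=\log\log n$. For independent observations the size of $R_n$ is known exactly.

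**Theorem 1** (Kiefer (1967)) *Let the $X_n$ be independent, let $F''$ be bounded near $Q_p$, and let $f(Q_p)>0$. Then, for the sample quantile,*

$$\limsup_{n\to\infty}\,(n/\ell_n)^{3/4}|R_n|=2^{5/4}3^{-3/4}(p(1-p))^{1/4}/f(Q_p)\quad a.s.$$

Sen (1972) extended the representation to φ-mixing sequences. Babu and Singh (1978) reached the order $(\ell_n/n)^{3/4}$ for stationary sequences with $\sum\varphi^{1/2}(n)<\infty$, and Kulik (2007) did so for a class of linear processes. Ling (2008) and Xu et al. (2013) considered negatively associated sequences. Li et al. (2011) obtained $O((\log n/n)^{1/2})$ in the larger class of negatively orthant dependent sequences. The ρ\*-mixing case was taken up by Dudek and Kuczmaszewska (2022).

Our starting point is Theorems 5 and 6 of Dudek and Kuczmaszewska (2024). They give $R_n=O(n^{-1/2+\delta})$ for negatively associated and ρ\*-mixing sequences, and $R_n=O(n^{-3/4+\delta})$ for φ- and ρ-mixing sequences under summability conditions.

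We recall the dependence structures, together with the published results that we use.

**Definition 1** A family $\{X_i\}$ is negatively associated (NA) if $\mathrm{Cov}(g_1(X_i,i\in A),g_2(X_i,i\in B))\le0$ for all disjoint finite sets $A,B$ and all bounded, coordinatewise nondecreasing $g_1,g_2$.

**Lemma 1** (Joag-Dev and Proschan (1983)) *A uniformly random permutation of a fixed vector is NA. Unions of independent NA families are NA, and so are nondecreasing functions of disjoint parts of an NA family.*

**Lemma 2** (Shao (2000)) *Let $S_n$ be the partial sums of NA variables, and let $S_n'$ be those of independent variables with the same marginal laws. Then $Eg(\max_{n\le N}S_n)\le Eg(\max_{n\le N}S_n')$ for every nondecreasing convex $g$ for which the expectations exist.*

**Definition 2** For σ-fields $\mathcal A,\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of $|\mathrm{Corr}(\xi,\zeta)|$ over $\xi\in L^2(\mathcal A)$, $\zeta\in L^2(\mathcal B)$. The coefficient $\rho^*(n)$ is the supremum of $\rho(\sigma(X_i,i\in A),\sigma(X_i,i\in B))$ over sets $A,B$ at distance at least $n$. The coefficient $\rho(n)$ is the same supremum restricted to $\max A+n\le\min B$. A sequence is ρ\*-mixing, or ρ-mixing, if the corresponding coefficient tends to zero.

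**Lemma 3** (Csáki and Fischer; see Bradley (2005), Theorem 5.1) *If the σ-fields $\mathcal A_k\vee\mathcal B_k$, $k\ge1$, are independent, then $\rho(\bigvee_k\mathcal A_k,\bigvee_k\mathcal B_k)=\sup_k\rho(\mathcal A_k,\mathcal B_k)$.*

**Lemma 4** (Shao (1995), Theorem 1.1) *Let $q\ge2$ and let $Y_i\in L^q$ be centered and ρ-mixing. There is $K=K(q,\rho(\cdot))$ such that every sum $S$ of $n$ consecutive terms satisfies*

$$E|S|^q\le Kn^{q/2}e^{K\sum_{0\le i\le\log_2n}\rho(2^i)}\max_j\|Y_j\|_2^q+Kn\,e^{K\sum_{0\le i\le\log_2n}\rho^{2/q}(2^i)}\max_j\|Y_j\|_q^q .$$

This paper has two aims. One is to remove the factors $n^\delta$ from the bounds above. The other is to show by examples that the resulting rates cannot be improved. Section 2 compares the rates, Section 3 proves the upper bounds, and Section 4 constructs the examples. Positive constants $c,C$ may change from line to line.

## 2 Comparison of the rates

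Call a nondecreasing function $\lambda:\mathbb N\to[1,\infty)$ *admissible* if $\lambda(n^2)=O(\lambda(n))$ and $\lambda(n)=O(\ell_n)$. For admissible $\lambda$ we use the condition

$$\rho^*(n)\le e^{-a\lambda(n)}\quad\text{for some }a>0\text{ and all large }n.\tag{3}$$

For $\lambda\equiv1$ it says only that $\rho^*(n)<1$ for some $n$. For $\lambda(n)\asymp\ell_n$ it says that $\rho^*(n)$ decays at least as fast as some negative power of $\log n$. For ρ-mixing we use the condition of Ibragimov (1975),

$$\sum_n\rho(2^n)<\infty.\tag{4}$$

It is weaker than the condition $\sum\rho^{2/q}(2^n)<\infty$, $q>2$, of Dudek and Kuczmaszewska (2024).

**Table 1** Almost sure order of $R_n$ under (1) and (2)

| Dependence | Dudek and Kuczmaszewska (2024) | Theorem 4 | Optimal by |
|---|---|---|---|
| ρ\*-mixing | $O(n^{-1/2+\delta})$ | $o(n^{-3/4}\ell_n^{3/2})$ | Remark 2 |
| Condition (3) | as above, if ρ\*-mixing | $O(n^{-3/4}\ell_n^{3/2}\lambda(n)^{-3/4})$ | Theorem 5 |
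| Condition (4) | $O(n^{-3/4+\delta})$, under a stronger condition | $O(n^{-3/4}\ell_n^{3/4})$ | Theorem 1 |
| NA | $O(n^{-1/2+\delta})$ | $O(n^{-1/2}\ell_n^{1/2})$ | Theorem 6 |

Thus slow ρ\*-mixing can essentially double Kiefer's power of $\ell_n$, while any logarithmic decay of $\rho^*$ restores it. Under NA the remainder can be as large as the linear term, which explains why the earlier general bounds stop at the exponent $-1/2$.

Optimality refers to identically distributed sequences, the setting of Dudek and Kuczmaszewska (2024). The examples in Theorems 5 and 6 are not stationary, and we do not claim that those two rates are optimal among stationary sequences.

## 3 Rates of strong consistency and Bahadur representation

Moment inequalities of each fixed order for ρ\*-mixing variables go back to Bradley (1992) and Bryc and Smolenski (1993), from whom we take the device of random signs. Here we need to know how the constant depends on the order and on the mixing coefficient.

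**Theorem 2** *Let $q\ge2$ and $0<r\le r_0<1$. Let $Y_1,\dots,Y_n\in L^q$ be centered, with $\rho^*(1)\le r$. Put $S=\sum Y_i$ and $V=(\sum Y_i^2)^{1/2}$. Then*

$$\|S\|_q\le C(r_0)\Big(\sqrt q+\frac q{\sqrt{\log(1/r)}}\Big)\|V\|_q .$$

**Proof** We may assume that $w=\|V\|_q>0$. Write $S_A=\sum_{i\in A}Y_i$ and $T=\sum\varepsilon_iY_i$, where the $\varepsilon_i$ are independent symmetric signs, independent of the $Y_i$. For fixed signs, $S+T=2S_A$ and $S-T=2S_{A^c}$ for some $A$. Hence $E(S^2-T^2)\le rE(S^2+T^2)$. Averaging over the signs, and applying this to subfamilies, gives Bradley's bound

$$ES_A^2\le\frac{1+r}{1-r}\sum_{i\in A}EY_i^2.\tag{5}$$

*Step 1.* Suppose that $P(|S_A|>x)\le\eta$ for every $A$. For fixed signs and $y\ge2x$, the events $D_\pm=\{|S\pm T|>y\}$ satisfy

$$P(D_+\cap D_-)\le P(D_+)P(D_-)+r\sqrt{P(D_+)P(D_-)}\le(\eta+r)\frac{P(D_+)+P(D_-)}2 .$$

Integration against $qy^{q-1}dy$ gives

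$$E\big||S|-|T|\big|^q\le(2x)^q+(\eta+r)E(|S|+|T|)^q .$$

Fix $0<s\le q/2$ and put $H=\max(|S|,qV/s)$. We average over the signs with the $Y_i$ fixed and $V>0$. We have $(|S|+|T|)^q\le H^qe^{s|T|/V}$. Since $e^{|z|}=\cosh z+|\sinh z|$ and $E_\varepsilon\cosh(zT/V)\le e^{z^2/2}$,

$$E_\varepsilon e^{s|T|/V}\le\kappa(s):=e^{s^2/2}+\big((e^{2s^2}-1)/2\big)^{1/2}.$$

Note that $\kappa(0+)=1$ and $\kappa(s)\le2e^{s^2}$. When $|S|\ge qV/s$, Jensen's inequality gives

$$E_\varepsilon\big||S|-|T|\big|^q\ge(|S|-V)^q\ge(1-s/q)^qH^q\ge e^{-2s}H^q .$$

Together these estimates yield

$$\big(e^{-2s}-(\eta+r)\kappa(s)\big)EH^q\le(2x)^q+(qw/s)^q.\tag{6}$$

By (5) we may take $\eta=(1-r_0)/2$ and $x=C(r_0)w$. For a small $s=s(r_0)$, (6) then gives $\|S\|_q\le C(r_0)qw$. This proves the theorem when $m=\lfloor\min(q,\frac12\log(1/r))\rfloor$ is less than 16.

*Step 2.* Let $m\ge16$, and note that $r\le e^{-2m}$. Assign the indices independently and uniformly to $m$ classes. Call a class $A$ *large* if $|S_A|>25w/\sqrt m$, and *light* if $\sum_{i\in A}EY_i^2\le4w^2/m$. At least $3m/4$ classes are light.

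Given the $Y_i$, each class sum has mean $S/m$ and variance at most $V^2/m$. On the event $D=\{|S|>50\sqrt m\,w,\ V\le ew\}$, a given class therefore fails to be large with conditional probability at most $e^2/625<1/8$. So on $D$, with conditional probability at least $1/2$, at least $m/2$ classes are both large and light.

Now fix the assignment. By (5), a light class is large with probability at most $8/625<e^{-4}$. Events $D_1,D_2$ depending on disjoint sets of indices satisfy $P(D_1\cap D_2)\le P(D_1)P(D_2)+r$. By induction, $j$ given light classes are all large with probability at most $e^{-4j}+2r$. Taking $j=\lceil m/2\rceil$, we get

$$P(D)\le2\cdot2^m\cdot3e^{-2m}\le6e^{-m}.$$

Also $P(V>ew)\le e^{-q}\le e^{-m}$. The same argument applies to every $S_A$, so (6) holds with $x=50\sqrt m\,w$ and $\eta=7e^{-m}$.

For $s=\sqrt m/2$, the factor in front of $EH^q$ is at least $e^{-\sqrt m}-16e^{-3m/4}\ge\frac12e^{-\sqrt m}\ge e^{-q}$. Hence $\|S\|_q\le e(100\sqrt m+2q/\sqrt m)w\le Cqw/\sqrt m$. □

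We now pass to uniform variables. Let the $W_i$ be independent, uniform on $(0,1)$ and independent of the sample, and set $U_i=(1-W_i)F(X_i-)+W_iF(X_i)$. Then $U_i$ is uniform and $X_i=F^{-1}(U_i)$ a.s. By Lemmas 1 and 3, this operation preserves NA and does not increase $\rho(n)$ or $\rho^*(n)$. For $N=2^k$ and a half-open interval $J\subset(0,1]$, define

$$\alpha_n(u)=\sum_{i\le n}(\mathbf 1[U_i\le u]-u),\qquad M(N,J)=\max_{n\le N}\sup_{u,v\in\bar J}|\alpha_n(u)-\alpha_n(v)|.$$

**Theorem 3** *Let $N=2^k$, and let $J_k\subset(0,1]$ be nonrandom intervals with $|J_k|\ge N^{-1/2}$. Almost surely, $M(N,J_k)\le x_k\sqrt{N|J_k|}$ for all large $k$, where:*

1. *$x_k=C\ell_N/\sqrt{\lambda(N)}$ under (3);*
2. *$x_k=C\sqrt{\ell_N}$ under (4);*
3. *$x_k=N^\delta$, for any $\delta>0$, if $\rho(n)\to0$.*

*The constant $C$ does not depend on the intervals.*

**Proof** Let $k$ be large, and put $J=J_k$ and $A=N|J|\ge N^{1/2}$. For a rectangle $B=I\times J'$, where $I$ is an interval of integers, put $|B|=|I||J'|$ and

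$$Z(B)=\sum_{i\in I}(\mathbf 1[U_i\in J']-|J'|).$$

For $0\le i,j\le k$, let $\mathcal D_{ij}$ consist of the rectangles obtained by cutting $\{1,\dots,N\}$ into $2^i$ equal parts and $J$ into $2^j$ equal parts. A rectangle of the finest grid anchored at the lower left corner is a disjoint union of at most one member of each $\mathcal D_{ij}$. By monotonicity of $\alpha_n(u)+nu$, rounding $u$ to the grid costs at most 1. Thus

$$M(N,J)\le2+2\sum_{i,j=0}^k\max_{B\in\mathcal D_{ij}}|Z(B)|.\tag{7}$$

*Case 1.* Put $d=\lceil N^{1/8}\rceil$, so that $\lambda(N)\le C\lambda(d)$. Cut $I$ into consecutive blocks of length $d$, the last possibly shorter. Let $Y_1,Y_2,\dots$ be the contributions of the odd-numbered blocks to $Z(B)$. They satisfy $|Y_j|\le d$ and the assumptions of Theorem 2 with $r=e^{-a\lambda(d)}$ and $r_0=e^{-a}$.

Fix $d_0$ with $\rho^*(d_0)<1$. Splitting each block into residue classes modulo $d_0$ and using (5), we get $EV^2\le C|B|$. The variables $Y_j^2-EY_j^2$ have square function at most $d(V+\|V\|_2)$. Theorem 2, applied to them, gives

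$$\|V\|_q^2\le\|V^2\|_q\le C|B|+Cqd\|V\|_q .$$

Hence $\|V\|_q\le C(\sqrt{|B|}+qd)$. Applying Theorem 2 to the $Y_j$, and treating the even blocks alike, we obtain

$$\|Z(B)\|_q\le C\tau(\sqrt{|B|}+qd),\qquad\tau=\sqrt q+q/\sqrt{\lambda(N)} .$$

For $32\le q\le k$, (7) now yields

$$\|M(N,J)\|_q\le C\tau\sum_{i,j=0}^k2^{(i+j)/32}\big(2^{-(i+j)/2}\sqrt A+qd\big)\le C\tau\big(\sqrt A+k^3N^{3/16}\big)\le C\tau\sqrt A.\tag{8}$$

Take $q=2\log k$. Then $\tau\le C\ell_N/\sqrt{\lambda(N)}$, and $M(N,J)$ exceeds $e$ times its $L^q$ norm with probability at most $k^{-2}$. The Borel–Cantelli lemma completes this case.

*Case 3.* Both exponential factors in Lemma 4 are $N^{o(1)}$, so $\|Z(B)\|_{32}\le N^{o(1)}(\sqrt{|B|}+1)$. As in (8), $\|M(N,J)\|_{32}\le N^{o(1)}\sqrt A$. Markov's inequality and the Borel–Cantelli lemma apply.

*Case 2.* For each fixed $q\ge2$, Lemma 4 gives, uniformly in $B$,

$$E|Z(B)|^q\le C|B|^{q/2}+N^{o(1)}|B|.\tag{9}$$

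There are at most $4N^2$ rectangles in (7). By (9) with $q=48$, outside an event of probability $N^{-1+o(1)}$, all those with $|B|<N^{1/4}$ satisfy $|Z(B)|\le N^{3/16}$. Their contribution to (7) is then $o(\sqrt A)$.

For the other rectangles we apply the classical halving argument for ρ-mixing sequences (cf. Ibragimov (1975)) to characteristic functions. Put $g=\lceil N^{1/16}\rceil$ and $\epsilon_k=\rho(g)+kN^{-1/16}$. By (4), $\sum\epsilon_k<\infty$. Fix $t\in\mathbb R$ and a rectangle $B=I\times J'$ of (7) with $|B|\ge N^{1/4}$. For intervals $I'\subset I$ put

$$\xi(I')=tZ(I'\times J')/\sqrt{|B|},\qquad\Delta(I')=\big|Ee^{\mathrm i\xi(I')}-e^{-E\xi(I')^2/2}\big|.$$

Let $L=\lfloor k/8\rfloor$ and $\tau_l=|t|2^{-l/2}$. If $l\le L$ and $|I'|\le2^{-l}|I|$, then $\|\xi(I')\|_4\le C\tau_l$. This follows from (9), since $2^{-l}|B|\ge N^{1/8}$.

Let $I'$ arise from $I$ by $l<L$ halvings, and let $I_1,I_2$ be its left and right halves. Write $\xi=\xi(I_1)$, $\zeta=\xi(I_2)$ and $b=E\xi\zeta$. Deleting the first $g$ terms of $\zeta$ changes it by at most $\beta=2|t|N^{-1/16}$. The function $\chi(x)=e^{\mathrm ix}-1-\mathrm ix$ satisfies $|\chi(x)|\le x^2/2$ and $|\chi'(x)|\le|x|$. We use the definition of $\rho(g)$ after the deletion, and the Cauchy–Schwarz inequality for the deletion error. With covariances taken bilinear, this gives

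$$|b|\le C(\rho(g)\tau_l^2+\beta\tau_l),$$

$$|\mathrm{Cov}(e^{\mathrm i\xi},e^{\mathrm i\zeta})+b|=|\mathrm{Cov}(\chi(\xi),e^{\mathrm i\zeta})+\mathrm i\,\mathrm{Cov}(\xi,\chi(\zeta))|\le C(\rho(g)\tau_l^3+\beta\tau_l^2).$$

For $v=(E\xi^2+E\zeta^2)/2\ge|b|$ we also have $|e^{-v}-e^{-v-b}-b|\le|b|\min(1,2v)\le C|b|\tau_l$. Consequently,

$$\Delta(I')\le\Delta(I_1)+\Delta(I_2)+C(\rho(g)\tau_l^3+\beta\tau_l^2).$$

After $L$ halvings, Taylor's formula gives $\Delta(I')\le C\tau_L^3$. There are $2^l$ intervals at level $l$, so summation yields $\Delta(I)\le C\epsilon_k|t|^3$ for every $t$.

Choose a smooth function $\psi$ with $\mathbf 1_{[-1/2,1/2]}\le\psi\le\mathbf 1_{[-1,1]}$. Apply Fourier inversion to $\psi(\cdot/x)$ to compare $Z(B)/\sqrt{|B|}$ with a normal variable of the same, bounded, variance. We find

$$P\big(|Z(B)|>x\sqrt{|B|}\big)\le2e^{-cx^2}+C\epsilon_kx^{-3}.$$

For $x\ge1$, the probability that $|Z(B)|>x2^{-(i+j)/8}\sqrt A$ for some $i,j$ and some such $B\in\mathcal D_{ij}$ is therefore at most

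$$\sum_{s\ge0}(s+1)2^s\Big(2e^{-cx^22^{3s/4}}+C\epsilon_k2^{-9s/8}\Big)\le C(e^{-cx^2}+\epsilon_k).$$

This is summable in $k$ when $x$ is a large multiple of $\sqrt{\log k}$. The conclusion follows from (7) and the Borel–Cantelli lemma. □

We can now prove the main result.

**Theorem 4** *Let the $X_n$ be identically distributed, and assume (1) and (2). The following statements hold almost surely.*

1. *Under (3), with $\lambda$ admissible,*
$$\hat Q_n-Q_p=O\Big(\frac{\ell_n}{\sqrt{n\lambda(n)}}\Big),\qquad R_n=O\Big(\frac{\ell_n^{3/2}}{(n\lambda(n))^{3/4}}\Big).$$
2. *Under (4), $\hat Q_n-Q_p=O((\ell_n/n)^{1/2})$ and $R_n=O((\ell_n/n)^{3/4})$.*
3. *If $\rho(n)\to0$, then $\hat Q_n-Q_p=O(n^{-1/2+\delta})$ and $R_n=O(n^{-3/4+\delta})$ for every $\delta>0$.*
4. *If the sequence is NA, then $\hat Q_n-Q_p$ and $R_n$ are both $O((\ell_n/n)^{1/2})$.*

**Proof** By (1) it suffices to treat $\hat Q_n=X_{(j)}$ with $|j-np|\le2$. Put $v=U_{(j)}$, so that $\hat Q_n=F^{-1}(v)$. Whether or not there are ties,

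$$\alpha_n(v-)\le j-nv\le\alpha_n(v).\tag{10}$$

We have $F_n(Q_p)-p=\alpha_n(p)/n$. Inversion of (2) gives, as $v\to p$,

$$\hat Q_n-Q_p=O(|v-p|),\qquad R_n=\frac{n(v-p)+\alpha_n(p)}{nf(Q_p)}+O(|v-p|^{3/2}).\tag{11}$$

Let $N/2<n\le N=2^k$. In cases 1–3 take $x_k$ from Theorem 3, with $\delta<1/2$, and put $h=3x_k/\sqrt N$. Theorem 3 for $J_k=(0,1]$, together with (10), shows that $|v-p|<h$ eventually. A second application, with $J_k=(p-h,p+h]$, gives

$$|n(v-p)+\alpha_n(p)|\le M(N,J_k)+2=O(x_k^{3/2}N^{1/4}).$$

By (11), $\hat Q_n-Q_p=O(x_kn^{-1/2})$ and $R_n=O(x_k^{3/2}n^{-3/4})$. This proves statements 1–3, as $\delta$ is arbitrary.

In the NA case, both $\alpha_n(u)$ and $-\alpha_n(u)$ are partial sums of NA variables. Lemma 2, Doob's inequality and Hoeffding's lemma give $E\exp(t\max_{n\le N}\pm\alpha_n(u))\le4e^{t^2N/8}$ for $t>0$. Hence

$$P\Big(\max_{n\le N}|\alpha_n(u)|>\sqrt{N\log k}\Big)\le8k^{-2}.$$

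Use this at $u=p$ and $u=p\pm h$, where $h=3\sqrt{(\log k)/N}$. Almost surely, for large $n$, fewer than $j$ of $U_1,\dots,U_n$ are at most $p-h$, and at least $j$ are at most $p+h$. Thus $|v-p|\le h$. Also $\alpha_n(p)/n=O(h)$, so (11) completes the proof. □

**Remark 1** The classical inequality $\rho(n)\le2\varphi^{1/2}(n)$ transfers statements 2 and 3 to φ-mixing sequences. Statement 3 is an easy consequence of Shao's inequality. We include it because it shows that Theorem 6 of Dudek and Kuczmaszewska (2024) needs no summability condition.

## 4 Optimality of the rates

Both examples have uniform marginals, so $R_n=\hat Q_n-p+\alpha_n(p)/n$ with $U_i=X_i$. They consist of independent blocks $(X_i,\ m<i\le2m)$, where $m=2^k$. We describe the blocks for large $k$ and usually suppress the index $k$. The finitely many remaining variables are independent and uniform. We use the following form of the Feller–Chung lemma.

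**Lemma 5** *Let the events $A_k$ be independent, with $\sum P(A_k)=\infty$. Let $G_k$ be independent of $\sigma(A_k,A_{k+1},\dots)$, with $P(G_k)\to1$. Then, almost surely, $A_k\cap G_k$ occurs infinitely often.*

**Proof** Splitting according to the last $k\in[k_0,k_1]$ for which $A_k$ occurs, we get

$$P\Big(\bigcup_{k=k_0}^{k_1}(A_k\cap G_k)\Big)\ge\inf_{k\ge k_0}P(G_k)\,P\Big(\bigcup_{k=k_0}^{k_1}A_k\Big).$$

Let $k_1\to\infty$ and then $k_0\to\infty$. □

**Theorem 5** *For every $p\in(0,1)$ and every admissible $\lambda$ there is a sequence of uniform variables which satisfies (3) and for which, for every estimator (1),*

$$\limsup_{n\to\infty}\frac{(n\lambda(n))^{3/4}}{\ell_n^{3/2}}|R_n|>0\quad a.s.$$

**Proof** *Construction.* Put

$$L=\max\{8,\min(\lambda(m),\log k)\},\qquad\gamma=e^{-L},\qquad K=\lfloor(\log k)/L\rfloor\ge1 .$$

Then $L\asymp\lambda(m)$. Let $\theta$ take the values $j=0,\dots,K$ with probabilities $\pi_j$ proportional to $\gamma^j$. The event $A_k=\{\theta=K\}$ has probability at least $1/(2k)$. Put $t_j=\sqrt{L/8}\,(j-E\theta)$ and $t=t_K$. Then $|t_j|\le t\le\log k$ and

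$$t\asymp\ell_m/\sqrt{\lambda(m)}\to\infty .$$

Let $b=\frac12\sqrt{p(1-p)}$ and $h=bt/\sqrt m$. Let $\Psi$ interpolate linearly the values

$$\Psi(0)=0,\quad\Psi(p)=-b,\quad\Psi(p+h)=-b+b\sqrt h,\quad\Psi(1)=0 .$$

For large $k$ we have $\int(\Psi')^2\le1$ and $\|\Psi'\|_\infty=O(m^{1/4})$. So $H_j(u)=u+t_jm^{-1/2}\Psi(u)$ is a distribution function on $[0,1]$ with density between $1/2$ and $3/2$. In the block put $X_i=H_\theta^{-1}(W_i)$, where the $W_i$ are independent, uniform and independent of $\theta$. Since $Et_\theta=0$, each $X_i$ is uniform.

*Mixing.* Let $\mathbf X$ denote the block, let $f_j$ be its density given $\theta=j$, and put $\bar f=\sum\pi_jf_j$. For $1\le i\le j\le K$,

$$\int\frac{f_if_j}{f_{i-1}}=\Big(1+\frac{(t_i-t_{i-1})(t_j-t_{i-1})}m\int\frac{(\Psi')^2}{H_{i-1}'}\Big)^m\le\gamma^{-(j-i+1)/4}.$$

Since $\bar f\ge\pi_{i-1}f_{i-1}$, the symmetric matrix $\Gamma_{ij}=\sqrt{\pi_i\pi_j}\int f_if_j/\bar f$, $1\le i,j\le K$, satisfies $0\le\Gamma_{ij}\le\gamma^{3/4+|i-j|/4}$. Its row sums, and hence its norm, are at most $2\gamma^{3/4}$.

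Let $\phi$ be a function with $\phi(0)=0$. As $P(\theta\ne0)\le1/2$, we have $E\phi(\theta)^2\le2\,\mathrm{Var}\,\phi(\theta)$. Therefore

$$\mathrm{Var}\,E[\phi(\theta)\mid\mathbf X]\le\sum_{i,j\ge1}\Gamma_{ij}\sqrt{\pi_i\pi_j}\,\phi(i)\phi(j)\le4\gamma^{3/4}\,\mathrm{Var}\,\phi(\theta)\le\gamma^{1/2}\,\mathrm{Var}\,\phi(\theta).$$

Adding a constant to $\phi$ changes neither variance, so $\rho(\sigma(\theta),\sigma(\mathbf X))\le\gamma^{1/4}$.

If $\xi$ and $\zeta$ depend on disjoint parts of the block, conditional independence gives $\mathrm{Cov}(\xi,\zeta)=\mathrm{Cov}(E[\xi|\theta],E[\zeta|\theta])$. Hence $|\mathrm{Corr}(\xi,\zeta)|\le\gamma^{1/2}$. Two sets at distance at least $n$ can both meet the block only if $m>n$. Lemma 3 now gives $\rho^*(n)\le e^{-a\lambda(n)}$ for some $a>0$.

*The remainder.* Let $\tilde\alpha$ and $\tilde M$ be the analogues of $\alpha_m$ and $M$ for the $m$ variables $W_i$ of the block. Let $G_k$ be the event on which both of the following hold:

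- $M(m,J)\le\sqrt{tm|J|}$ for $J=(0,1]$ and $J=(p,p+h]$;
- $\tilde M(m,J)\le\sqrt{tm|J|}$ for $J=(0,1]$ and $J=(H_K(p),H_K(p+h)]$.

By (8) with $q=32$, $P(G_k)\to1$. The event $G_k$ depends only on the earlier blocks and on the $W_i$, so Lemma 5 applies.

On $A_k\cap G_k$, with $n=2m$, we have

$$\alpha_n(u)=\alpha_m(u)+\tilde\alpha(H_K(u))+t\sqrt m\,\Psi(u).$$

Since $mh=bt\sqrt m$ and $t\to\infty$, it follows that, uniformly in $0\le s\le1$,

$$\alpha_n(p)=-mh(1+o(1)),\qquad\alpha_n(p+sh)-\alpha_n(p)=mh^{3/2}(s+o(1)).$$

In particular, $nF_n(p+sh)=np+mh(2s-1+o(1))$. So the order statistics in (1) equal $p+h(1/2+o(1))$. Now (10) gives $R_n=-h^{3/2}(1/4+o(1))$. Finally, $h\asymp\ell_n/\sqrt{n\lambda(n)}$. □

**Remark 2** Given any $\Lambda(n)\to\infty$, there is an admissible $\lambda\to\infty$ with $\lambda\le\Lambda$ eventually. To construct it, let $\lambda$ jump by one at sufficiently distant points $n_j$ with $n_{j+1}\ge n_j^2$. Taking $\Lambda=\log(1/\rho^*)$ in Theorem 4 shows that, under (1) and (2), every ρ\*-mixing sequence satisfies

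$$R_n=o(n^{-3/4}\ell_n^{3/2})\quad a.s.$$

Conversely, let $0<\varepsilon_n\to0$. Taking $\Lambda(n)=1/\varepsilon_n$ in Theorem 5 gives a ρ\*-mixing sequence for which the bound $R_n=O(\varepsilon_nn^{-3/4}\ell_n^{3/2})$ fails almost surely.

The last theorem rests on the fact that negative association allows many observations to gather in a very short interval.

**Theorem 6** *For every $p\in(0,1)$ there is an NA sequence of uniform variables such that, for every estimator (1),*

$$\limsup_{n\to\infty}\,(n/\ell_n)^{1/2}|R_n|>0\quad a.s.\qquad\text{and}\qquad\limsup_{n\to\infty}P(\sqrt n\,|R_n|\ge1)>0 .$$

**Proof** *Construction.* Let $(\xi_1,\dots,\xi_{3m/2})$ be a uniformly random permutation of a binary vector with $\lceil\frac32(mp+\sqrt m)\rceil$ zeros. Let $\mu$ be the law of its first $m$ coordinates, and let $D$ be the number of zeros among them. Then $D$ is hypergeometric, with mean $mp+\sqrt m+O(1)$ and variance of order $m$. By Stirling's formula,

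$$P(D=d)\ge cm^{-1/2}e^{-C(d-mp)^2/m}\qquad\text{for }|d-mp|\le m^{3/5}.$$

For an integer $1\le s\le\frac12m^{3/5}$, put $d_\pm=\lfloor mp\rfloor\pm s$. Summing over $\lfloor\sqrt m\rfloor$ values of $d$, we obtain

$$\beta:=\min\{P(D\le d_-),P(D\ge d_+)\}\ge ce^{-Cs^2/m}.$$

Choose

$$(s,\eta)=\begin{cases}(\lfloor c_0\sqrt{m\log k}\rfloor,\ 1/k),&k\text{ even},\\ (\lfloor16\sqrt m\rfloor,\ c_0),&k\text{ odd},\end{cases}$$

where $0<c_0\le1/64$ is so small that $\eta\le\beta^2$ for all large $k$.

Let $\nu$ be the law of a random permutation of $d_-$ zeros, $2s$ entries $1/2$ and $m-d_+$ ones. On an event $A_k$ of probability $\eta$, draw $(Y_1,\dots,Y_m)$ from $\nu$. Otherwise draw it from $\mu$.

*Negative association.* Let $g_1,g_2$ be nondecreasing functions of disjoint sets of coordinates. By symmetry we may assume that $g_2$ depends on a set $B$ with $|B|\ge m/2$, and $g_1$ on its complement in $\{1,\dots,m\}$.

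We first evaluate both functions at $\xi$. Put $T=\sum_{i\in B}\xi_i$, and write $\omega(g\mid Z)=E|E[g\mid Z]-Eg|$.

Any two nondecreasing functions $\phi,\psi$ of $T$ satisfy

$$\mathrm{Cov}(\phi,\psi)\ge\tfrac14E|\phi-E\phi|\,E|\psi-E\psi|.$$

For indicators of upper level sets with probabilities $x\le y$, this reads $x(1-y)\ge x(1-x)y(1-y)$. The general case follows by taking nonnegative linear combinations and using the triangle inequality.

Given $T$, the variables $g_1$ and $g_2$ are independent. Moreover, $E[g_1\mid T]$ is nonincreasing and $E[g_2\mid T]$ is nondecreasing in $T$. Hence

$$-\mathrm{Cov}_\mu(g_1,g_2)\ge\tfrac14\,\omega(g_1\mid T)\,\omega(g_2\mid T)\ge\tfrac14\,\omega(g_1\mid D)\,\omega(g_2\mid D).\tag{12}$$

We justify the second inequality factor by factor. For $g_2$, it follows from Jensen's inequality and $E[g_2\mid T,D]=E[g_2\mid T]$. For $g_1$, note that $D$ is a function of the $m/2$ unused coordinates of $\xi$. By exchangeability, these may be replaced by $m/2$ coordinates in $B$ without changing their joint law with $g_1$. So $\omega(g_1\mid D)\le\omega(g_1\mid(\xi_i)_{i\in B})=\omega(g_1\mid T)$.

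For $g\in\{g_1,g_2\}$, the function $\Phi(d)=E[g\mid D=d]$ is nonincreasing. Replacing all entries $1/2$ by zeros, or by ones, shows that $\Phi(d_+)\le\nu g\le\Phi(d_-)$. By monotonicity,

$$\Phi(d_-)-\mu g\le\frac{E(\Phi(D)-\mu g)^+}{P(D\le d_-)}\le\frac{\omega(g\mid D)}{2\beta}.$$

The same bound holds for $\mu g-\Phi(d_+)$. Thus $|\nu g-\mu g|\le\omega(g\mid D)/(2\beta)$.

The law $\nu$ is NA by Lemma 1. In view of (12), the covariance of $g_1(Y)$ and $g_2(Y)$ is

$$(1-\eta)\mathrm{Cov}_\mu+\eta\,\mathrm{Cov}_\nu+\eta(1-\eta)(\nu g_1-\mu g_1)(\nu g_2-\mu g_2)\le(1-\eta)\Big(1-\frac\eta{\beta^2}\Big)\mathrm{Cov}_\mu\le0 .$$

So $(Y_1,\dots,Y_m)$ is NA.

*The remainder.* Put $u_-=P(Y_1=0)$ and $u_+=P(Y_1\le1/2)$. Then

$$u_\pm=p+(1-\eta)m^{-1/2}\pm\eta s/m+O(1/m),$$

so $p<u_-<u_+\le p+2m^{-1/2}$ for large $k$. Obtain $X_{m+i}$ from $Y_i$ by the randomized uniform transformation of Section 3. It lies in $(0,u_-)$, $(u_-,u_+)$ or $(u_+,1)$ according as $Y_i$ equals $0$, $1/2$ or $1$. By Lemma 1, the whole sequence $\{X_n\}$ is NA.

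Let $G_k=\{|\alpha_m(p)|\le s/4,\ |\alpha_m(u_+)|\le s/4\}$. This event depends only on the earlier blocks. By NA, $\mathrm{Var}\,\alpha_m(u)\le m/4$, so $P(G_k)\ge1-8m/s^2$. On $A_k\cap G_k$, with $n=2m$,

$$nF_n(p)\le np-\tfrac34s,\qquad nF_n(u_+)\ge np+\tfrac34s-1 .$$

Hence $\hat Q_n\le u_+$, and

$$R_n\le2m^{-1/2}-\frac{3s}{8m}.$$

For large even $k$ the right side is at most $-c(\ell_n/n)^{1/2}$. Lemma 5, applied along the even indices, gives the first assertion. For large odd $k$ the right side is at most $-n^{-1/2}$, while $P(A_k\cap G_k)\ge c_0/2$. This gives the second. □
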